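\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\factor}{\lceil 1/\eps\rceil}
\newcommand{\SLF}{\mathrm{SLF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tB}{\widetilde{B}}
\allowdisplaybreaks

\title{The Ceiling in $\eps$-Clairvoyant Flow Time Scheduling:\\
Random Coins versus Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

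\begin{abstract}
Shortest Lower-Bound First (SLF) has the optimal deterministic competitive ratio $\factor$ for $\eps$-clairvoyant total flow time on one machine. We ask whether randomness removes the ceiling. Random coins do not: the optimal randomized ratio is also exactly $\factor$. Poisson arrivals do: if i.i.d.\ batches of jobs arrive at Poisson times with load $\rho<1$, then the ratio of SLF's mean flow time to the optimum has supremum exactly $1+\frac{1-\eps}{1-(1-\eps)\rho}$ over all batch distributions. This value grows from $2-\eps$ to $1/\eps$ with the load, and no $\eps$-clairvoyant algorithm beats $1/\eps$ as $\rho\to1$.
\end{abstract}

\section{Introduction}

We study preemptive scheduling of jobs that are released over time on one machine. The goal is to minimize the total flow time, where a job's flow time runs from its release to its completion. If job sizes are known, Shortest Remaining Processing Time (SRPT) is optimal \cite{Sch68}, and we write $\OPT$ for its schedule. In the \emph{$\eps$-clairvoyant} model of Yingchareonthawornchai and Torng \cite{YT17}, the algorithm learns the size $p_j$ of job $j$ only after it has processed $j$ for $(1-\eps)p_j$ time units. Throughout, $0<\eps<1$.

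Gupta, Kaplan, Lindermayr, Schl\"oter, and Yingchareonthawornchai \cite{G25} proved that Shortest Lower-Bound First (SLF) is $\factor$-competitive, and later gave a much shorter proof \cite{G26a}. They also showed that no deterministic algorithm does better \cite{G25}. Thus the deterministic ratio jumps from $1$ to $2$ under an arbitrarily small delay in learning the sizes. Their lower bound uses an adversary that can predict the algorithm and can time every release exactly. We ask which of these two powers is responsible for the ceiling.

We first take away the power to predict. For randomized algorithms, the known lower bounds are $\Omega(1/\eps)$ \cite{G25,LS26,G26b} and $3/2$ \cite{LS26}. We show that randomization gains nothing at all.

\begin{theorem}\label{thm:coins}
For every $\eps\in(0,1)$, every randomized $\eps$-clairvoyant algorithm for total flow time on one machine has competitive ratio at least $\factor$ against an oblivious adversary.
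\end{theorem}

We next take away the control over timing. In a \emph{Poisson input}, batches of jobs are released into an initially empty system at the points of a Poisson process of constant rate $\lambda$. The batches are i.i.d., independent of the release times, and have a finite expected number of jobs. The sizes within a batch are positive and may have any joint distribution. The \emph{load} $\rho$ is $\lambda$ times the expected total size of a batch. If $\A(t)$ is the set of released and unfinished jobs of algorithm $\A$ at time $t$, then the cost of $\A$ is the flow time that it accumulates per time unit,
\[
N(\A):=\liminf_{T\to\infty}\frac1T\int_0^T\E|\A(t)|\dd t .
\]
By Little's law, $N(\SLF)/N(\OPT)$ is the ratio of the two mean flow times. Our main result determines the worst case of this ratio at every load.

\begin{theorem}\label{thm:main}
Let $\eps,\rho\in(0,1)$. Every Poisson input of load $\rho$ satisfies
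\[
N(\SLF)\le R\cdot N(\OPT),\qquad\text{where}\qquad R:=1+\frac{1-\eps}{1-(1-\eps)\rho}<\frac1\eps .
\]
For every $\eps$ and $\rho$, no smaller factor holds for all Poisson inputs of load $\rho$.
\end{theorem}

For $\eps=0.99$, this replaces the factor $2$ by less than $1.011$ at every load. The factor $R$ also connects two quantities from \cite{G25}. That paper proves the ratio $2-\eps$ for jobs that are released together, and cites the expansion $1/\eps=(2-\eps)+\sum_{i\ge2}(1-\eps)^i$ as a reason why one might have expected the ratio $1/\eps$ in general. Our factor is the same series, discounted by the load:
\[
R=(2-\eps)+\sum_{i\ge2}(1-\eps)^i\rho^{\,i-1}.
\]

If every batch is a single job, a Poisson input is the M/G/1 queue. Here the worst case is smaller, and it is attained by jobs of equal size.

\begin{theorem}\label{thm:single}
Let $\eps,\rho\in(0,1)$ and $a:=1-(1-\eps)\rho$. Every M/G/1 queue of load $\rho$ satisfies
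\[
N(\SLF)\le R_1\cdot N(\OPT),\qquad\text{where}\qquad
R_1:=\frac1a-\frac{2\eps(1-\rho)}{2-\rho}\left(\frac1a-\frac{\ln(1/a)}{1-a}\right)\le\frac1a .
\]
Equality holds if all jobs have the same size.
\end{theorem}

These two theorems are tight for SLF, but we do not claim that SLF is the best algorithm at a fixed load. It is the best algorithm when the load may be arbitrarily close to $1$.

\begin{theorem}\label{thm:mm1}
Let $\eps\in(0,1)$ and $c<1/\eps$. In the M/G/1 queue with exponential sizes and load sufficiently close to $1$, every randomized $\eps$-clairvoyant algorithm $\A$ has $N(\A)\ge c\cdot N(\OPT)$, even if it knows the arrival rate and the size distribution.
\end{theorem}

In summary, the optimal ratio is exactly $\factor$ over all inputs and exactly $1/\eps$ over Poisson inputs of load below $1$. SLF attains both values, and neither depends on whether the algorithm may randomize.

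\subsection{Technical Overview}

The upper bounds cannot come from a bound on $|\SLF(t)|/|\OPT(t)|$ that holds at all times, since the best such bound is $\factor$. We compute the cost of SLF exactly instead. The three paragraphs below describe the steps and their relation to earlier work.

\paragraph{Signed Volume instead of Prefix Bounds.}
The analysis in \cite{G26a} covers the volume of the jobs of $\OPT$ by a prefix of SLF's queue. It advances this invariant across intervals in which older unknown jobs are \emph{frozen}, and it rounds up because every job of $\OPT$ is given a whole number of jobs of SLF. We keep the idea of looking at intervals in which older jobs are frozen, but we use one family of intervals for every real threshold $x$ and integrate over $x$.

Our starting point is the work integral identity of Scully, Grosof, and Harchol-Balter \cite{SGH20}. It says that the number of jobs in any schedule is $\int_0^\infty V_x\,x^{-2}\dd x$, where $V_x$ is the volume of the jobs with remaining time at most $x$. Scully, Grosof, and Mitzenmacher \cite{SGM22} used it to compare SRPT with policies that receive size estimates at release, in the M/G/1 queue. Under SLF, the process $V_x$ is awkward, because it does not decrease while the machine explores large jobs. We prove a variant in which this exploration counts as \emph{negative} volume. The resulting signed volume has simple dynamics, and its integral is exactly $\eps$ times the number of jobs. As a by-product, we show that on arbitrary instances the ceiling is worth at most $1+\ln P$ jobs, where $P$ is the ratio of the largest size to the smallest (Corollary~\ref{cor:additive}).

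\paragraph{Pairs of Jobs instead of a Tagged Job.}
For single arrivals, one can write down the mean flow times of SRPT and SLF by following a tagged job \cite{SM66,SHS18}. The difficulty lies in comparing the resulting expressions over all distributions. We compute the mean signed volume by rate conservation \cite{Miy94}, which also handles batches. The main term of $N(\OPT)-\eps N(\SLF)$ then turns out to be the integral of a square, and this already gives the ratio $1/\eps$. To obtain the exact ratio at each load, we expand the square and prove a sharp inequality for every pair of jobs in a batch.

\paragraph{A Stopping Time instead of an Adaptive Adversary.}
Our lower bounds use exponential sizes, and Theorem~\ref{thm:coins} ends its instance with a stream of short jobs. Both devices go back to Motwani, Phillips, and Torng \cite{MPT94}, and earlier $\eps$-clairvoyant lower bounds also build on them \cite{G25,LS26}. Repeating a construction at shrinking scales is standard as well; see, e.g., \cite{LR07}. To recover the ceiling, we end each round at the moment when only its largest job could be left, and we examine the algorithm at the first time it is down to $\factor-1$ substantial jobs. Memorylessness shows that this time almost always comes too late.

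\section{The Algorithm}

We describe SLF \cite{G25} with its priorities scaled by $1/\eps$. Let $\alpha:=1-\eps$. A job is \emph{active} if it is released and unfinished. We write $e_j(t)$ for the elapsed time of job $j$ and $r_j(t)=p_j-e_j(t)$ for its remaining time. An active job is \emph{unknown} while $e_j(t)<\alpha p_j$, and \emph{known} afterwards.

\begin{defn}[Level]
The \emph{level} of an active job $j$ is $\ell_j(t):=e_j(t)/\alpha$ if $j$ is unknown, and $\ell_j(t):=r_j(t)/\eps$ if $j$ is known.
\end{defn}

As $j$ is processed, its level rises continuously from $0$ to $p_j$ and then falls back to $0$. SLF always works on the active jobs of minimum level:
\begin{enumerate}[nosep]
\item If one of them is known, SLF processes the known one with the smallest index.
\item Otherwise, SLF shares the machine equally among all of them.
\end{enumerate}
Setting $\eps=1$ makes every job known at release and gives SRPT. We use the following result only to see that certain expectations are finite.

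\begin{theorem}[\cite{G25,G26a}]\label{thm:local}
On every instance, $|\SLF(t)|\le\factor\cdot|\OPT(t)|$ for all $t$.
\end{theorem}

\section{Analysis}

Fix a Poisson input of load $\rho\in(0,1)$. We assume $N(\OPT)<\infty$, as otherwise there is nothing to prove. This assumption holds in all our examples, where even first-come first-served has finite cost.

\paragraph{Terminology.}
Let $b:=1-\rho$ and $a:=1-\alpha\rho=\eps+\alpha b$. Then
\begin{equation}\label{eq:R}
R=1+\frac{\alpha}{a}=\frac{1+\alpha b}{a}=\frac1\eps\left(1-\frac{\alpha^2b}{a}\right).
\end{equation}
Given a threshold $x>0$, a job is \emph{small} if $p_j\le x$ and \emph{large} otherwise. For a random batch, let $B_x$ be the total size of its small jobs and $K_x$ the number of its large jobs. Define
\[
h(x):=\lambda\E K_x,\qquad u(x):=1-\lambda\E B_x,\qquad v(x):=u(x)-xh(x),\qquad w(x):=u(x)-\alpha xh(x).
\]
We usually omit the argument $x$. Summing over the jobs of a batch, we have $v(x)=1-\lambda\E\sum_j\min\{p_j,x\}=1-\int_0^xh$. Hence $v$ is absolutely continuous and decreases from $1$ to $b$, and
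\begin{equation}\label{eq:basic}
v'=-h\ \text{ almost everywhere},\qquad w=\eps u+\alpha v,\qquad b\le v\le w\le u\le1 .
\end{equation}
The two main quantities of the analysis are
\[
Q:=\frac\lambda2\int_0^\infty\frac{\E[B_x^2]}{x^2u}\dd x
\qquad\text{and}\qquad
D:=\frac\lambda2\int_0^\infty\frac{\E[(uK_x+hB_x)^2]}{uw^2}\dd x .
\]
Theorem~\ref{thm:main} rests on the next two lemmas.

\begin{lemma}[Cost Lemma]\label{lem:cost}
Both $Q$ and $D$ are finite, and
\[
N(\OPT)=Q+\frac12\int_0^\infty\frac hu\dd x,
\qquad
\eps N(\SLF)=Q-\alpha^2D+\frac{\eps^2}2\int_0^\infty h\,\frac{2w-u}{w^2}\dd x .
\]
\end{lemma}

\begin{lemma}[Pair Lemma]\label{lem:pair}
We have $D\ge(b/a)\,Q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas and \eqref{eq:R} give
\begin{equation}\label{eq:upper}
N(\SLF)\le R\,Q+\frac\eps2\int_0^\infty h\,\frac{2w-u}{w^2}\dd x .
\end{equation}
Since $(u-w)^2\ge0$, we have $(2w-u)/w^2\le1/u$. Together with $\eps\le R$, this shows that the right-hand side is at most $R\cdot N(\OPT)$. Equation~\eqref{eq:R} also shows $R<1/\eps$.

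For tightness, let every batch consist of $m$ jobs of size $1$, and let $\lambda=\rho/m$. For $x<1$ we have $B_x=0$, $K_x=m$, $u=1$, $h=\rho$, and $w=1-\alpha\rho x$. For $x\ge1$ we have $B_x=m$, $K_x=h=0$, and $u=b$. Therefore
\[
Q=\frac{\rho m}{2b},\qquad D=\frac{\rho m}2\int_0^1\frac{\dd x}{(1-\alpha\rho x)^2}=\frac{\rho m}{2a}.
\]
So \eqref{eq:upper} is an equality, and evaluating the remaining integrals gives
\begin{equation}\label{eq:unit}
N(\OPT)=\frac{\rho m}{2b}+\frac\rho2,\qquad
N(\SLF)=R\,\frac{\rho m}{2b}+\frac{\eps\ln(1/a)}{\alpha}-\frac{\eps\rho}{2a}.
\end{equation}
The ratio tends to $R$ as $m\to\infty$.
\end{proof}

Section~\ref{sec:signed} develops the signed volume. We use it to prove Lemma~\ref{lem:cost} in Section~\ref{sec:cost}. Lemma~\ref{lem:pair} and Theorem~\ref{thm:single} follow in Sections~\ref{sec:pair} and~\ref{sec:single}.

\subsection{Signed Volume Lemma}\label{sec:signed}

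This subsection uses no randomness. It applies to every instance that releases finitely many jobs in each bounded interval.

\begin{defn}[Signed Volume]
Fix $x>0$. An active job is \emph{low} at time $t$ if $\ell_j(t)<x$. A low job is \emph{on trial} if it is large and unknown. Let $H_x(t)$ be the number of jobs on trial, and define
\[
Y_x(t):=\sum_{j\text{ low, not on trial}}r_j(t)\;-\sum_{j\text{ on trial}}e_j(t),
\qquad
Z_x(t):=Y_x(t)+\alpha x\,H_x(t).
\]
We call $Y_x(t)$ the \emph{signed volume}.
\end{defn}

A job on trial contributes $\alpha x-e_j(t)$ to $Z_x(t)$, which is the processing it needs to reach level $x$. Every other low job contributes $r_j(t)$. Each contribution lies in $(0,x]$. Hence $0\le Z_x(t)\le x\,|\SLF(t)|$, and $Z_x(t)>0$ if and only if some job is low.

\begin{lemma}[Signed Volume Lemma]\label{lem:signed}
If no job is released at time $t$, then
\[
\int_0^\infty\frac{Y_x(t)}{x^2}\dd x=\eps\,|\SLF(t)|
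\qquad\text{and}\qquad
\int_0^\infty\frac{|Y_x(t)|}{x^2}\dd x\le2\,|\SLF(t)| .
\]
\end{lemma}

\begin{proof}
A job of level $0$ is processed immediately, so all active jobs have positive level at time $t$. We integrate the contribution of each job separately. A known job contributes $r_j$ for all $x>\ell_j$, which integrates to $r_j/\ell_j=\eps$. An unknown job contributes $-e_j$ for $\ell_j<x<p_j$ and $r_j$ for $x\ge p_j$. This integrates to
\[
-e_j\left(\frac1{\ell_j}-\frac1{p_j}\right)+\frac{r_j}{p_j}=-\alpha+\frac{e_j+r_j}{p_j}=\eps .
\]
Both terms on the left have absolute value at most $1$, which gives the second claim.
\end{proof}

We next describe how $Z_x$ and $H_x$ evolve. A \emph{period} begins when $Z_x$ jumps up from $0$ and ends when $Z_x$ next reaches $0$. During a period, all jobs of level at least $x$ are frozen.

\begin{lemma}[Periods]\label{lem:periods}
Suppose that no job has size exactly $x$. Then $(Z_x,H_x)$ changes only in the following ways.
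\begin{enumerate}[(i),nosep]
\item When small jobs of total size $B$ and $K$ large jobs are released, it increases by $(B+\alpha xK,\,K)$.
\item While $Z_x>0$, the value $Z_x$ decreases at rate $1$. When $Z_x$ reaches $0$, the value $H_x$ drops to $0$.
\item For each large job there is exactly one jump from $(0,0)$ to $(\eps x,0)$, called its \emph{descent}.
\end{enumerate}
\end{lemma}

\begin{proof}
New jobs have level $0$, which gives (i).

While some job is low, SLF processes only low jobs. The contribution of each of them to $Z_x$ decreases at the rate at which it is processed, and is $0$ when the job stops being low. A job $j$ leaves trial only when its level reaches $x$, say at time $t$. Then $j$ has minimum level at times arbitrarily close to $t$ and before $t$. So every job that is low just before $t$ has a level tending to $x$. This is impossible for a small job and for a known low job. Hence all these jobs are on trial, and $Z_x$ reaches $0$ at time $t$. This gives (ii).

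The only remaining event is that a job becomes low after its release. This happens exactly once for each large job, when it is known and its level falls below $x$. At that moment SLF processes this job alone at level $x$, so no other job is low. Its remaining time is $\eps x$, which gives (iii).
\end{proof}

Both proofs also apply to SRPT, with $\eps=1$ and $\alpha=0$. The only change is that no job is ever on trial, so $H_x=0$ and $Y_x=Z_x$.

Before turning to expectations, we record a consequence for arbitrary instances. Its proof shows that the entire excess over $1/\eps$ comes from descents.

\begin{corollary}\label{cor:additive}
If all sizes lie in $[1,P]$, then $|\SLF(t)|\le\frac1\eps|\OPT(t)|+1+\ln P$ for all $t$.
\end{corollary}

\begin{proof}
By right-continuity, we may assume that no job is released at $t$. Let $x$ differ from all job sizes. If no job is low, then $Y_x(t)=0$. Otherwise, let $s$ be the start of the current period, and let $W$ be the total size of the small jobs released during $[s,t]$. By Lemma~\ref{lem:periods}, $Y_x(t)$ equals $W-(t-s)$, plus $\eps x$ if the period began with a descent. In every schedule, small jobs of total size at least $W-(t-s)$ are active at time $t$. There are no descents for $x>P$. Therefore
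\[
\int_1^\infty\frac{Y_x(t)}{x^2}\dd x\le\sum_{j\in\OPT(t)}\int_{p_j}^\infty\frac{p_j}{x^2}\dd x+\int_1^P\frac{\eps}{x}\dd x=|\OPT(t)|+\eps\ln P .
\]
For $x<1$ all jobs are large, so only known jobs contribute positively to $Y_x(t)$. At most one of them is low, because a descent requires that no other job is low. Thus at most one known job has level below $1$, and the integral over $(0,1)$ is at most $\eps$. Now apply Lemma~\ref{lem:signed}.
\end{proof}

\subsection{Proof of the Cost Lemma}\label{sec:cost}

SLF and SRPT idle only when no job is active, so they have the same busy periods. An idle period and the following busy period form a \emph{cycle}. Cycles are i.i.d., and the length $\tau$ of the first one has finite mean because $\rho<1$. For a process $F$, write $\avg F:=\E[\int_0^\tau F(t)\dd t]/\E\tau$. The renewal reward theorem gives $N(\SLF)=\avg{|\SLF|}$, and this is finite by Theorem~\ref{thm:local}. By Lemma~\ref{lem:signed} and Fubini's theorem,
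\begin{equation}\label{eq:fubini}
\eps N(\SLF)=\int_0^\infty\frac{\avg{Y_x}}{x^2}\dd x,
\end{equation}
and the integral converges absolutely.

Fix an $x$ such that almost surely no job has size $x$. This excludes only countably many values. We drop the subscript $x$ and set $\tB:=B+\alpha xK$, so that $\lambda\E K=h$ and $\lambda\E\tB=1-w$. The averages $\avg Z$ and $\avg H$ are finite, since $Z\le x|\SLF|$ and $H\le|\SLF|$.

The processes $Z^2$ and $ZH$ vanish at both ends of a cycle, so for each of them the total decrease equals the total increase. We read off both from Lemma~\ref{lem:periods}, noting that almost surely no batch is released at the instant when a period ends.
\begin{itemize}
\item The process $Z^2$ decreases at rate $2Z$. It increases by $2Z\tB+\tB^2$ at a release and by $\eps^2x^2$ at a descent.
\item The process $ZH$ decreases at rate $H$. It increases by $ZK+H\tB+\tB K$ at a release. It does not jump at a descent or at the end of a period.
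\end{itemize}
Here $Z$ and $H$ are evaluated just before the release. Releases occur at rate $\lambda$ independently of the past, and each brings an independent batch. The number of descents in a cycle is the number of large jobs in it, which has mean $h\,\E\tau$. All increments are nonnegative, so the compensation formula for Poisson processes yields
\begin{align*}
2\avg Z&=2(1-w)\avg Z+\lambda\E[\tB^2]+\eps^2x^2h,\\
\avg H&=h\avg Z+(1-w)\avg H+\lambda\E[\tB K].
\end{align*}
In particular, all these terms are finite. Rearranging,
\begin{equation}\label{eq:balance}
2w\avg Z=\lambda\E[\tB^2]+\eps^2x^2h,\qquad w\avg H=h\avg Z+\lambda\E[\tB K].
\end{equation}
We substitute this into $\avg Y=\avg Z-\alpha x\avg H$. Using $\alpha xh=u-w$ and $\alpha xK=\tB-B$, we obtain
\begin{align*}
2\avg Y
&=\frac{2w-u}{w}\cdot2\avg Z-\frac{2\lambda}{w}\,\E[\tB(\tB-B)]\\
&=\lambda\,\E\left[\frac{2B\tB}{w}-\frac{u\tB^2}{w^2}\right]+\eps^2x^2h\,\frac{2w-u}{w^2}\\
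&=\lambda\,\E\left[\frac{B^2}{u}-\frac{(u\tB-wB)^2}{uw^2}\right]+\eps^2x^2h\,\frac{2w-u}{w^2}.
\end{align*}
Since $u\tB-wB=\alpha x(uK+hB)$, this says that
\begin{equation}\label{eq:meanY}
\frac{\avg Y}{x^2}=\frac\lambda2\cdot\frac{\E[B^2]}{x^2u}-\alpha^2\,\frac\lambda2\cdot\frac{\E[(uK+hB)^2]}{uw^2}+\frac{\eps^2}{2}\,h\,\frac{2w-u}{w^2}.
\end{equation}

For SRPT we have $Y=Z$, and the first equation of \eqref{eq:balance} reads $2u\avg Y=\lambda\E[B^2]+x^2h$. With \eqref{eq:fubini} for $\eps=1$, this gives the formula for $N(\OPT)$ and shows that $Q$ is finite. For SLF, the last term of \eqref{eq:meanY} is absolutely integrable, by \eqref{eq:basic} and $\int_0^\infty h=\rho$. Hence $D$ is finite too, and integrating \eqref{eq:meanY} gives the formula for $\eps N(\SLF)$. \qed

\subsection{Proof of the Pair Lemma}\label{sec:pair}

For a size $p$, let $\varphi_p(x):=u(x)$ if $x<p$, and $\varphi_p(x):=p\,h(x)$ if $x\ge p$. Then $uK_x+hB_x=\sum_j\varphi_{p_j}(x)$. Expanding the squares in $Q$ and $D$ over the ordered pairs of jobs in a batch, including the pairs with $i=j$, we get
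\[
Q=\frac\lambda2\,\E\sum_{i,j}\kappa(p_i,p_j),\qquad D=\frac\lambda2\,\E\sum_{i,j}d(p_i,p_j),
\]
where
\[
\kappa(p,q):=pq\int_{\max\{p,q\}}^\infty\frac{\dd x}{x^2u},\qquad d(p,q):=\int_0^\infty\frac{\varphi_p\varphi_q}{uw^2}\dd x .
\]
So it suffices to prove $d(p,q)\ge(b/a)\,\kappa(p,q)$ for all $p\le q$. Let $g:=\eps+\alpha v$. We construct a random threshold $X\ge q$ with
\begin{equation}\label{eq:X}
\kappa(p,q)=p\cdot\E\left[\frac1{v(X)}\right]
\qquad\text{and}\qquad
d(p,q)\ge p\cdot\E\left[\frac1{g(X)}\right].
\end{equation}
This proves the lemma, because $v\ge b$ implies $v/g\ge b/(\eps+\alpha b)=b/a$.

\paragraph{The Threshold.}
The function $h/u$ is nonincreasing. Indeed, for $x<y$ we have $u(x)-u(y)\le y\,(h(x)-h(y))$, and thus
\begin{align*}
h(x)u(y)-h(y)u(x)&=(h(x)-h(y))\,u(y)-h(y)\,(u(x)-u(y))\\
&\ge(h(x)-h(y))\,v(y)\ge0 .
\end{align*}
Let $\psi(x):=1$ for $x<q$, and $\psi(x):=q\,h(x)/u(x)$ for $x\ge q$. We have $\psi(q)\le1$ because $v(q)\ge0$. So $\psi$ is nonincreasing and right-continuous, and it tends to $0$. We define $X$ by $\Pr[X>x]=\psi(x)$.

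\paragraph{The Equality in \eqref{eq:X}.}
From $v'=-h$ and $u=v+xh$, we get almost everywhere
\[
\frac{h^2}{uv^2}-\left(\frac1{xv}\right)'=\frac{x^2h^2+u\,(v-xh)}{x^2uv^2}=\frac1{x^2u}.
\]
We multiply by $q$ and integrate over $[q,\infty)$. Since $(1/v)'=h/v^2$, this gives
\[
\frac{\kappa(p,q)}{p}=\frac1{v(q)}+\int_q^\infty\psi\cdot\left(\frac1v\right)'\dd x=\E\left[\frac1{v(X)}\right].
\]

\paragraph{The Inequality in \eqref{eq:X}.}
By the definitions of $\varphi_p$, $\varphi_q$, and $\psi$,
\[
d(p,q)=\int_0^p\frac u{w^2}\dd x+p\int_p^\infty\psi\,\frac h{w^2}\dd x .
\]
As $u\le1$, the quotient $w/g=(\eps u+\alpha v)/(\eps+\alpha v)$ is at most $1$, and it is nondecreasing in $v$ for fixed $u$. Using $v\le u$, we get $(w/g)^2\le w/g\le u/(\eps+\alpha u)$. Hence, almost everywhere,
\[
\frac u{w^2}\ge\frac{\eps+\alpha u}{g^2}=\left(\frac xg\right)'
\qquad\text{and}\qquad
\frac h{w^2}\ge\frac{\alpha h}{g^2}=\left(\frac1g\right)' .
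\]
Since $X\ge p$, we conclude that
\[
d(p,q)\ge\frac p{g(p)}+p\int_p^\infty\psi\cdot\left(\frac1g\right)'\dd x=p\cdot\E\left[\frac1{g(X)}\right].
\]
This establishes \eqref{eq:X}. \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{sec:single}

Suppose first that all jobs have the same size, which we may scale to $1$. Equation~\eqref{eq:unit} with $m=1$ gives
\[
N(\OPT)=\frac{\rho(1+b)}{2b},\qquad
N(\SLF)-\frac{N(\OPT)}a=-\eps\rho\left(\frac1a-\frac{\ln(1/a)}{1-a}\right).
\]
So the ratio is $R_1$. From $1\le\ln(1/a)/(1-a)\le1/a$ and $2b\le1+b$, we also get
\begin{equation}\label{eq:R1}
\eps+\frac\alpha a\le R_1\le\frac1a\le R .
\end{equation}

Now take any size distribution. Every batch is a single job and $\kappa(p,p)\le p/b$, so $Q\le\rho/(2b)$. For numbers $b\le v\le u\le1$ and $w=\eps u+\alpha v$, define
\[
f(u,v):=\eps\,\frac{2w-u}{w^2}-\frac{R_1}u .
\]
Lemma~\ref{lem:cost}, \eqref{eq:upper}, and \eqref{eq:R1} imply
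\begin{equation}\label{eq:single}
N(\SLF)-R_1N(\OPT)\le(R-R_1)\,\frac\rho{2b}+\frac12\int_0^\infty h(x)\,f(u(x),v(x))\dd x .
\end{equation}

We claim that $f$ is nondecreasing in $u$. Put $y:=u/w$ and $z:=\eps(y-1)$. Differentiation gives
\[
u^2\,\frac{\partial f}{\partial u}=R_1-\eps y^2(1-2z).
\]
We have $1\le y\le1/a$, because $w/u=\eps+\alpha v/u\in[a,1]$. As $a\ge\eps$, it follows that $\eps y\le1$ and $0\le z\le1$. Therefore
\[
\eps y^2(1-2z)\le\eps y^2(1-z)\le y(1-z)\le y-z=\eps+\alpha y\le\eps+\frac\alpha a\le R_1,
\]
which proves the claim.

We may thus replace $u(x)$ by $1$ in \eqref{eq:single}. The substitution $v=v(x)$ then gives
\[
N(\SLF)-R_1N(\OPT)\le(R-R_1)\,\frac\rho{2b}+\frac12\int_b^1f(1,v)\dd v .
\]
The right-hand side depends only on $\eps$ and $\rho$. For jobs of equal size, every step was an equality: \eqref{eq:upper} is tight, $Q=\rho/(2b)$, and $u=1$ wherever $h>0$. In that case the left-hand side is $0$. Hence the right-hand side is $0$, and the theorem follows. \qed

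\section{Lower Bounds}

In this section, $e_j$ and $r_j$ refer to the schedule of an arbitrary randomized $\eps$-clairvoyant algorithm $\A$, which may idle. Define the \emph{surplus} of a released job as $s_j(t):=(r_j(t)-\eps p_j)^+$. It equals $\alpha p_j-e_j(t)$ if $j$ is unknown, and $0$ otherwise. We set $s_j(\infty):=0$. Both lower bounds use that an algorithm cannot single out exponential jobs with a large surplus.

\begin{lemma}[Surplus]\label{lem:surplus}
Let $p_j$ be exponential with mean $1$, and independent of the release times, the other sizes, and the coins of $\A$. Let $\sigma$ be a stopping time with respect to the observations and coins of $\A$ that does not precede the release of $j$. Then
\[
\E[s_j(\sigma)]=\alpha\cdot\Pr[\sigma<\infty\text{ and $j$ is unknown at time }\sigma].
\]
\end{lemma}

\begin{proof}
Fix all randomness except $p_j$, and consider the run in which $j$ never becomes known. The real run agrees with it for as long as $j$ is unknown. If $\sigma$ is infinite in this run, both sides vanish. Otherwise, let $e$ be the elapsed time of $j$ at time $\sigma$ in this run. The event on the right occurs if and only if $\alpha p_j>e$, and $s_j(\sigma)=(\alpha p_j-e)^+$. By memorylessness, $\E[(\alpha p_j-e)^+]=\alpha\Pr[\alpha p_j>e]$.
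\end{proof}

\subsection{Proof of Theorem~\ref{thm:coins}}

Let $k:=\factor$ and $\theta:=1-(k-1)\eps>0$. Given integers $m$, $n\ge k$, and $L$, set $\delta:=\eps/n^2$ and $\xi_i:=(\delta/(4n^2))^{i-1}$. We define a random instance that does not depend on $\A$.

There are $m$ rounds, and the first one starts at $t_0:=0$. At time $t_{i-1}$, round $i$ releases $n$ jobs whose sizes are independent exponentials with mean $\xi_i$. Let $S_i$ be the sum and $M_i$ the maximum of these sizes. The round ends at time $t_i:=t_{i-1}+S_i-M_i$. After the last round, we release a stream of $L$ jobs of size $\gamma:=\delta\xi_m/2$ at the times $t_m,t_m+\gamma,\dots,t_m+(L-1)\gamma$.

Round $i$ is \emph{regular} if all its sizes lie in $[\xi_i/n^2,\,n\xi_i]$ and $M_i\ge\frac12\xi_i\ln n$. It is \emph{successful} if it is regular and at least $k$ of its jobs have $r_j(t_i)>\delta\xi_i$.

\begin{lemma}\label{lem:round}
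Each round is successful with probability $1-O(1/\ln n)$, where the constant depends only on $\eps$.
\end{lemma}

\begin{proof}
Condition on the earlier rounds, and scale so that $\xi_i=1$. The round fails to be regular with probability at most $1/n+ne^{-n}+(1-n^{-1/2})^n=O(1/n)$.

Run $\A$ on the instance without the later rounds and without the stream. This run agrees with the real one up to time $t_i$, and its release times are independent of the sizes in round $i$. Call a job of round $i$ \emph{heavy} if it is unknown or has remaining time more than $\delta$. Let $\sigma\ge t_{i-1}$ be the first time at which at most $k-1$ jobs are heavy. The algorithm can observe which jobs are heavy, so $\sigma$ is a stopping time. Let $\Sigma$ be the total surplus of the jobs of round $i$ at time $\sigma$. At most $k-1$ of them are unknown at that time, so Lemma~\ref{lem:surplus} gives $\E\Sigma\le k-1$.

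Suppose that the round is regular. Then every unknown job has remaining time more than $\eps/n^2=\delta$. If $\sigma>t_i$, the round is therefore successful. If $\sigma\le t_i$, the jobs of the round have received at most $S_i-M_i$ units of processing by time $\sigma$. Hence
\[
M_i\le\sum_{j\text{ in round }i}r_j(\sigma)\le n\delta+(k-1)\eps M_i+\Sigma .
\]
This implies $\Sigma\ge\theta M_i-1\ge\frac\theta2\ln n-1$. By Markov's inequality, this has probability $O(1/\ln n)$.
\end{proof}

Suppose that all rounds are successful. The rounds after round $i$ take at most $\sum_{i'>i}n^2\xi_{i'}\le\delta\xi_i/2$ time units in total. So at time $t_m$, the algorithm has $km$ jobs with remaining time more than $\gamma$. For $0\le t<L\gamma$, exactly $\lfloor t/\gamma\rfloor+1$ stream jobs are released by time $t_m+t$. At most $\lfloor t/\gamma\rfloor$ of these $km+\lfloor t/\gamma\rfloor+1$ jobs can be complete by then. Thus the expected total flow time of $\A$ is at least
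\[
\bigl(1-O(m/\ln n)\bigr)\,(km+1)\,L\gamma .
\]

An offline schedule can finish all jobs of each round except the largest within that round. It then runs every stream job at its release, and finishes the $m$ postponed jobs last. It has $m+1$ active jobs during the stream, and at most $mn$ during the other $\sum_iS_i$ time units. Since $\E\sum_iS_i\le2n$, the expected optimal total flow time is at most $(m+1)L\gamma+2mn^2$.

If $\A$ is $c$-competitive, even up to an additive constant, its guarantee also holds on average over this distribution. Letting first $L\to\infty$ and then $n\to\infty$, we get $c\ge(km+1)/(m+1)$. As $m$ is arbitrary, $c\ge k$. \qed

\subsection{Proof of Theorem~\ref{thm:mm1}}

Scale the sizes to have mean $1$, so that $\lambda=\rho$. Let $b=1-\rho$ and $\Lambda:=\ln(1/b)$. All $o(1)$ terms refer to $\rho\to1$ and do not depend on $\A$.

\paragraph{The Optimum.}
Bansal \cite{Ban05} determined the order of growth of $N(\OPT)$. We need the leading constant in the upper bound, which follows from Lemma~\ref{lem:cost}. For a random size $p$, the lemma gives
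\[
N(\OPT)=\int_0^\infty\frac{\rho\,\E[\min\{p,x\}^2]}{2x^2u(x)}\dd x .
\]
Here $\E[\min\{p,x\}^2]\le\min\{x^2,2\}$ and $u(x)=b+\rho(1+x)e^{-x}\ge\max\{e^{-x},b\}$. Splitting the integral at $x_0:=\Lambda-2\ln\Lambda$, we obtain
\begin{equation}\label{eq:mm1opt}
N(\OPT)\le\frac{e^{x_0}}2+\frac1{bx_0}=\frac{1+o(1)}{b\Lambda}.
\end{equation}

\paragraph{The Algorithm.}
Let $T:=\Lambda/b^2$ and fix a time $t\ge T$. Let $J$ be the set of jobs released during $(t-T,t]$, and let $V:=\sum_{j\in J}r_j(t)$. We bound $\E V$ from both sides.

For the lower bound, extend the input to negative times for the purpose of the analysis. Let $G_s$ be the total size released during $(t-s,t]$, minus $s$. Every schedule satisfies
\[
V\ge\sup_{0\le s\le T}G_s\ge\sup_{s\ge0}G_s-\Bigl(\sup_{s\ge T}G_s\Bigr)^+ .
\]
The first term on the right is the stationary workload of the queue, which has mean $\rho/b$ by the Pollaczek--Khinchine formula. For the second term, let $\beta:=b/2$. Then
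\[
\E[e^{\beta G_s}]=\exp\left(-s\,\frac{\beta(b-\beta)}{1-\beta}\right)\le e^{-sb^2/4}.
\]
Since $G$ has stationary independent increments, $e^{\beta G_s}$ is a supermartingale. The maximal inequality gives $\Pr[\sup_{s\ge T}G_s>z]\le e^{-\beta z}e^{-\Lambda/4}$. Integrating over $z>0$, we get
\begin{equation}\label{eq:Vlow}
\E V\ge\frac{\rho-2e^{-\Lambda/4}}{b}=\frac{1-o(1)}b .
\end{equation}

For the upper bound, let $y:=\Lambda+2\ln\Lambda$. Every active job satisfies $r_j(t)\le\eps y+(p_j-y)^++s_j(t)$. We have $\E\sum_{j\in J}(p_j-y)^+=\rho Te^{-y}\le1/(b\Lambda)$. Conditioning on the release times and applying Lemma~\ref{lem:surplus} with $\sigma=t$ gives $\E\sum_{j\in J}s_j(t)\le\E|\A(t)|$. Hence
\[
\E V\le(\eps y+1)\,\E|\A(t)|+\frac1{b\Lambda}.
\]
Together with \eqref{eq:Vlow}, this shows that $\E|\A(t)|\ge(1-o(1))/(\eps b\Lambda)$, uniformly over $t\ge T$. The same bound therefore holds for $N(\A)$. By \eqref{eq:mm1opt}, we conclude that $N(\A)\ge(1-o(1))\,N(\OPT)/\eps$. \qed

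\begin{thebibliography}{Gup+26b}

\bibitem[Ban05]{Ban05}
N.~Bansal.
On the average sojourn time under M/M/1/SRPT.
\emph{Operations Research Letters} 33(2), 2005.

\bibitem[Gup+25]{G25}
A.~Gupta, H.~Kaplan, A.~Lindermayr, J.~Schl\"oter, and S.~Yingchareonthawornchai.
A little clairvoyance is all you need.
In \emph{FOCS}, 2025. arXiv:2508.17759.

\bibitem[Gup+26a]{G26a}
A.~Gupta, H.~Kaplan, A.~Lindermayr, J.~Schl\"oter, and S.~Yingchareonthawornchai.
A simpler analysis for $\eps$-clairvoyant flow time scheduling.
arXiv:2603.17542, 2026.

\bibitem[Gup+26b]{G26b}
A.~Gupta, H.~Kaplan, A.~Lindermayr, J.~Schl\"oter, and S.~Yingchareonthawornchai.
Better late than never: Online flow time scheduling with online estimates.
arXiv:2609.07402, 2026.

\bibitem[LR07]{LR07}
S.~Leonardi and D.~Raz.
Approximating total flow time on parallel machines.
\emph{Journal of Computer and System Sciences} 73(6), 2007.

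\bibitem[LS26]{LS26}
A.~Lindermayr and J.~Schl\"oter.
Delayed-clairvoyant flow time scheduling via a borrow graph analysis.
arXiv:2602.21827, 2026.

\bibitem[Miy94]{Miy94}
M.~Miyazawa.
Rate conservation laws: A survey.
\emph{Queueing Systems} 15, 1994.

\bibitem[MPT94]{MPT94}
R.~Motwani, S.~Phillips, and E.~Torng.
Nonclairvoyant scheduling.
\emph{Theoretical Computer Science} 130(1), 1994.

\bibitem[Sch68]{Sch68}
L.~Schrage.
A proof of the optimality of the shortest remaining processing time discipline.
\emph{Operations Research} 16(3), 1968.

\bibitem[SM66]{SM66}
L.~Schrage and L.~Miller.
The queue M/G/1 with the shortest remaining processing time discipline.
\emph{Operations Research} 14(4), 1966.

\bibitem[SGH20]{SGH20}
Z.~Scully, I.~Grosof, and M.~Harchol-Balter.
The Gittins policy is nearly optimal in the M/G/$k$ under extremely general conditions.
\emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 4(3), 2020.

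\bibitem[SGM22]{SGM22}
Z.~Scully, I.~Grosof, and M.~Mitzenmacher.
Uniform bounds for scheduling with job size estimates.
In \emph{ITCS}, 2022. arXiv:2110.00633.

\bibitem[SHS18]{SHS18}
Z.~Scully, M.~Harchol-Balter, and A.~Scheller-Wolf.
SOAP: One clean analysis of all age-based scheduling policies.
\emph{Proc.\ ACM Meas.\ Anal.\ Comput.\ Syst.} 2(1), 2018.

\bibitem[YT17]{YT17}
S.~Yingchareonthawornchai and E.~Torng.
Delayed-clairvoyant scheduling.
In \emph{MAPSP}, 2017.

\end{thebibliography}

\end{document}
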